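# A short convergence proof for two extragradient schemes for pseudo-monotone equilibrium problems, with a corrected step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pakkaranang, ur Rehman and Kumam stated strong convergence theorems for two self-adaptive subgradient extragradient schemes for pseudo-monotone equilibrium problems of Lipschitz type. Both theorems are false as printed: in a one-dimensional example the step sizes decay geometrically and the iterates converge to a non-solution. We keep their hypotheses and add that the anchoring parameters $\alpha_n$ and step sizes $\zeta_n$ satisfy $\alpha_n/\zeta_n^2\to0$. One short argument then shows that both schemes converge strongly to the solution of least norm. It needs no preliminary bound on the iterates and no separate treatment of monotone and non-monotone errors. A floor on the step size enforces the added condition. For general step sequences, the condition cannot be weakened to $\alpha_n=O(\zeta_n^2)$.

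**Keywords:** equilibrium problem, pseudo-monotone bifunction, subgradient extragradient method, strong convergence, counterexample

**MSC 2020:** 47J25, 47H05, 65K15

## 1 Introduction

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal K\times\mathcal E\to\mathbb R$ satisfy $f(v,v)=0$ on $\mathcal K$. The *equilibrium problem* [1] asks for a point of
$$S=\{p\in\mathcal K: f(p,v)\ge0\ \text{ for all }v\in\mathcal K\}.$$
We call $f$ *pseudo-monotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in\mathcal K$. It is of *Lipschitz type* [2], with constants $c_1,c_2>0$, if
$$f(u,z)\le f(u,y)+f(y,z)+c_1\|u-y\|^2+c_2\|y-z\|^2\qquad(u,y\in\mathcal K,\ z\in\mathcal E).\tag{1.1}$$

Korpelevich's extragradient method [3] was carried over to such bifunctions in [4]. Censor, Gibali and Reich [5] replaced the feasible set in its second step by a half-space. Adding Halpern's anchoring [6] gives strong convergence, as Kraikaew and Saejung [7] showed for variational inequalities and Hieu [8] for equilibrium problems. Building on Wang et al. [9], Pakkaranang, ur Rehman and Kumam [10] proposed two anchored schemes with a non-monotone step size rule. As I recall, a rule of this form goes back to [11]. The main results of [10], Theorems 3.3 and 4.3, assert that both schemes converge strongly to a point of $S$.

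The usual proof of such a result has three stages:

1. Show that the iterates are bounded.
2. Derive a second recursion, whose error term is controlled through the variational characterization of the projection onto $S$.
3. Treat eventually decreasing errors with Xu's lemma [12], and all others with Maingé's lemma [13].

Saejung and Yotkaew [14] package the third stage as a lemma on real sequences. Barros et al. [15, Lemma 3.1] recently used a level-crossing argument in its place. The shortest variant known to me avoids the third stage by moving the residual, divided by the anchoring weight, into the error term. I remember this device from work on split feasibility problems and cannot name its first use.

This suggests a question.

*Can the theorems of [10] be proved without any of the three stages?*

**As printed, they cannot be proved at all, because they are false** (Example 6.1). Their proofs tacitly assume $\inf_n\zeta_n>0$, which the step size rule does not ensure. Under the weaker assumption $\alpha_n/\zeta_n^2\to0$, the answer is yes (Theorem 3.3). No other hypothesis of [10] is strengthened. The same proof covers the unmodified schemes whenever $P_{\mathcal K}0$ is a solution.

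The one-step estimate below is the standard extragradient computation of [4, 5, 8], and we use the device just mentioned. The simplification is to expand the anchoring step by an exact identity and keep its negative term. The error term then becomes the least squared norm of a solution minus a penalized squared norm. The classical weak compactness argument for penalty methods controls this difference directly, so the first two stages disappear as well.

Section 2 lists the tools and hypotheses. Section 3 proves the convergence theorem, and Section 4 repairs the step size rule. Section 5 treats variational inequalities and fixed points. Section 6 contains the counterexamples.

## 2 Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $\rightharpoonup$ for weak convergence. For $a,b\in\mathcal E$ and $t\in\mathbb R$,
$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2.\tag{2.1}$$
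We also need the standard proximal inequality.

**Lemma 2.1.** *Let $h$ be a convex function on a convex set $C$, and let $z$ minimize $g=h+\frac12\|u-\cdot\|^2$ over $C$. Then*
$$\|z-v\|^2+\|u-z\|^2\le\|u-v\|^2+2\,[h(v)-h(z)]\qquad(v\in C).$$

*Proof.* For $0<t<1$, (2.1) gives
$$g(z)\le g((1-t)z+tv)\le(1-t)g(z)+tg(v)-\tfrac12t(1-t)\|z-v\|^2.$$
Subtract $g(z)$, divide by $t$, and let $t\to0$. ∎

Our standing hypotheses are:

- **(A1)** $f$ is pseudo-monotone and $S\neq\emptyset$.
- **(A2)** $f$ satisfies (1.1).
- **(A3)** $f(\cdot,v)$ is weakly sequentially upper semicontinuous on $\mathcal K$ for each $v\in\mathcal K$.
- **(A4)** $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal E$ for each $u\in\mathcal K$.

These follow from the hypotheses of [10], namely its conditions (C1)–(C4) and $S\ne\emptyset$. In particular, (A3) is weaker than the joint weak continuity assumed there.

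## 3 The two subgradient extragradient methods and their convergence analysis

We state the two algorithms of [10] together, leaving the step sizes free for now.

**Algorithms 1 and 2**

**Initialization.** Choose $0<\mu<\sigma<\min\{1,\frac1{2c_1},\frac1{2c_2}\}$ and $\zeta_1>0$. Choose $\delta_n\in[\delta,1)$ with $\delta>0$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

- In Algorithm 1, take $x_1\in\mathcal K$, $Q=P_{\mathcal K}$ and $\beta_n=1$.
- In Algorithm 2, take $x_1\in\mathcal E$, $Q=I$ and $\beta_n\in(0,1)$ with $\liminf\beta_n>0$. (The stronger condition $\liminf\beta_n(1-\beta_n)>0$ is imposed in [10].)

**Step 1.** Put $u_n=P_{\mathcal K}x_n$, which equals $x_n$ in Algorithm 1, and
$$y_n=\operatorname*{arg\,min}_{y\in\mathcal K}\Big\{\zeta_nf(u_n,y)+\tfrac12\|u_n-y\|^2\Big\}.$$

**Step 2.** Take a subgradient $\omega_n$ of $f(u_n,\cdot)$ at $y_n$ such that
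$$\mathcal E_n=\{z\in\mathcal E:\langle u_n-\zeta_n\omega_n-y_n,\,z-y_n\rangle\le0\}$$
contains $\mathcal K$, and put
$$z_n=\operatorname*{arg\,min}_{z\in\mathcal E_n}\Big\{\mu\zeta_nf(y_n,z)+\tfrac12\|u_n-z\|^2\Big\}.$$

**Step 3.** Put $x_{n+1}=Q\big[\alpha_n(1-\delta_n)x_n+(1-\alpha_n)(\beta_nz_n+(1-\beta_n)x_n)\big]$.

**Step 4.** Choose $\zeta_{n+1}\in(0,\sigma]$.

The choice made in [10] for Step 4 is
$$\zeta_{n+1}=\begin{cases}\min\{\sigma,\rho_n\}&\text{if $\rho_n$ is defined and positive},\\ \sigma&\text{otherwise},\end{cases}\tag{3.1}$$
where
$$\rho_n=\frac{\mu f(y_n,z_n)}{f(u_n,z_n)-f(u_n,y_n)-c_1\|u_n-y_n\|^2-c_2\|y_n-z_n\|^2+1}.$$

**Remark 3.1.** By (A4), each $f(u,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So both minimizers exist, and the optimality condition for $y_n$ supplies an $\omega_n$ with $\mathcal K\subset\mathcal E_n$. This choice of $\omega_n$ is implicit in [10], where the inclusion is used in (3.23). The algorithms in [10] stop if $x_n=y_n$, in which case the optimality condition gives $x_n\in S$. We let them run indefinitely.

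Define
$$r_n=\|x_n-u_n\|+\|u_n-y_n\|+\|y_n-z_n\|,\qquad \eta=1-2\sigma\max\{c_1,c_2\},\qquad\gamma=\frac{\mu\eta}3>0.$$

**Lemma 3.2.** *Under (A2) and (A4), for all $n\ge2$ and $v\in\mathcal K$,*
$$\|z_n-v\|^2+\gamma r_n^2\le\|x_n-v\|^2+2\mu\zeta_nf(y_n,v).\tag{3.2}$$

*Proof.* We omit the index $n$. Lemma 2.1, applied to the definitions of $u$ and $z$, gives
$$\begin{aligned}\|u-v\|^2+\|x-u\|^2&\le\|x-v\|^2,\\ \|z-v\|^2+\|u-z\|^2&\le\|u-v\|^2+2\mu\zeta\,[f(y,v)-f(y,z)].\end{aligned}\tag{3.3}$$
Since $\omega$ is a subgradient and $z\in\mathcal E_n$,
$$2\zeta[f(u,z)-f(u,y)]\ge2\zeta\langle\omega,z-y\rangle\ge2\langle u-y,z-y\rangle=\|u-y\|^2+\|y-z\|^2-\|u-z\|^2.$$
With (1.1) and $\zeta\le\sigma$, this yields
$$\eta\big(\|u-y\|^2+\|y-z\|^2\big)-\|u-z\|^2\le2\zeta f(y,z).$$
Add $\mu$ times this inequality to the sum of the two inequalities (3.3), and discard $(1-\mu)\|u-z\|^2$ on the left. The result implies (3.2), because $\mu\eta<1$ and $r^2\le3(\|x-u\|^2+\|u-y\|^2+\|y-z\|^2)$. ∎

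**Theorem 3.3.** *Assume (A1)–(A4). Let $\{x_n\}$ be generated by Algorithm 1 or 2, with step sizes chosen by (3.1) or in any other way allowed by Step 4. Suppose that*
$$\alpha_n/\zeta_n^2\to0,\tag{3.4}$$
*as is the case when $\inf_n\zeta_n>0$. Then $\{x_n\}$ converges strongly to the unique point of least norm in $S$.*

*Proof.* By (A3), $S$ is weakly sequentially closed, so it has a point $p$ of least norm. We show that $x_n\to p$, which also proves uniqueness.

Step 3 can be written as $x_{n+1}=Q[(1-t_n)w_n]$, where
$$t_n=\alpha_n\delta_n,\qquad w_n=(1-\lambda_n)x_n+\lambda_nz_n,\qquad\lambda_n=\frac{(1-\alpha_n)\beta_n}{1-t_n}\in(0,1).$$
Here $t_n\to0$, $\sum t_n=\infty$ and $\liminf\lambda_n>0$. Let $n\ge2$. Pseudo-monotonicity gives $f(y_n,p)\le0$, so (3.2) and convexity give $\|w_n-p\|^2\le\|x_n-p\|^2-\gamma\lambda_nr_n^2$. The map $Q$ does not increase distances to $p$. Hence (2.1), with $a=w_n-p$ and $b=-p$, yields
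$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-t_n)\|w_n-p\|^2+t_n\|p\|^2-t_n(1-t_n)\|w_n\|^2\\&\le(1-t_n)\|x_n-p\|^2+t_n\big(\|p\|^2-M_n\big),\end{aligned}\tag{3.5}$$
where
$$M_n=(1-t_n)\Big(\|w_n\|^2+\gamma\lambda_n\frac{r_n^2}{t_n}\Big).$$

We claim that $\liminf M_n\ge\|p\|^2$. Consider any subsequence along which $M_n\to\ell<\infty$. Along it, $w_n$ is bounded and $r_n^2=O(\alpha_n)$. Passing to a further subsequence, we have $w_n\rightharpoonup q$ with $\|q\|^2\le\ell$. The points $x_n,z_n,w_n$ lie within $r_n$ of $y_n\in\mathcal K$. So all four are bounded along the subsequence, and $y_n\rightharpoonup q\in\mathcal K$. By (3.4), $r_n/\zeta_n\to0$ along it. For each $v\in\mathcal K$, (3.2) now gives
$$2\mu f(y_n,v)\ge\frac{\|z_n-v\|^2-\|x_n-v\|^2}{\zeta_n}\ge-\frac{r_n}{\zeta_n}\big(\|z_n-v\|+\|x_n-v\|\big)\longrightarrow0.\tag{3.6}$$
Thus $q\in S$ by (A3), and $\ell\ge\|q\|^2\ge\|p\|^2$. This proves the claim.

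Let $\varepsilon>0$. By the claim and (3.5), for all large $n$,
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-t_n)\big(\|x_n-p\|^2-\varepsilon\big).$$
Since $\prod(1-t_n)=0$, iteration gives $\limsup\|x_n-p\|^2\le\varepsilon$. Hence $x_n\to p$. ∎

## 4 A modified step size rule and its convergence analysis

A floor on the rule (3.1) restores the conclusion of [10] for every problem and every choice of parameters allowed there.

**Corollary 4.1.** *Assume (A1)–(A4). Choose $\tau_n\in(0,\sigma]$ with $\alpha_n/\tau_n^2\to0$, for example a constant or $\tau_n=\sigma\alpha_n^{1/3}$. In Step 4, let $\zeta_{n+1}$ be the larger of $\tau_{n+1}$ and the value in (3.1). Then both algorithms converge strongly to the point of least norm in $S$.*

*Proof.* We have $\tau_n\le\zeta_n\le\sigma$ for $n\ge2$, so Theorem 3.3 applies. ∎

In the following situation no floor is needed.

**Corollary 4.2.** *Assume (A1)–(A4) and $P_{\mathcal K}0\in S$. Then both algorithms converge strongly to $P_{\mathcal K}0$ for every choice in Step 4, including (3.1).*

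*Proof.* In the proof of Theorem 3.3, condition (3.4) serves only to obtain $\|q\|\ge\|p\|$ through (3.6). When $p=P_{\mathcal K}0$, this inequality already follows from $q\in\mathcal K$. ∎

## 5 Applications

For $G:\mathcal K\to\mathcal E$, put $f(u,v)=\langle Gu,v-u\rangle$. Then $S$ is the solution set of the variational inequality for $G$, and Steps 1 and 2 become
$$y_n=P_{\mathcal K}(u_n-\zeta_nGu_n),\qquad\omega_n=Gu_n,\qquad z_n=P_{\mathcal E_n}(u_n-\mu\zeta_nGy_n).$$

**Corollary 5.1.** *Let $G$ be $L$-Lipschitz, and suppose that this $f$ satisfies (A1) and (A3). Take $c_1=c_2=L/2$. If (3.4) holds, both algorithms converge strongly to the least-norm solution of the variational inequality.*

*Proof.* Condition (A4) is clear. Condition (A2) follows from
$$f(u,z)-f(u,y)-f(y,z)=\langle Gu-Gy,z-y\rangle\le\tfrac L2\big(\|u-y\|^2+\|y-z\|^2\big).\qquad∎$$

Recall that $T:\mathcal K\to\mathcal K$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if $G=I-T$ satisfies
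$$\langle Gu-Gv,u-v\rangle\ge\tfrac{1-\kappa}2\|Gu-Gv\|^2\qquad(u,v\in\mathcal K).$$

**Corollary 5.2.** *Let $T$ be a weakly sequentially continuous $\kappa$-strict pseudo-contraction with a fixed point. Take $G=I-T$ and $c_1=c_2=1/(1-\kappa)$. If (3.4) holds, both algorithms converge strongly to the fixed point of least norm.*

*Proof.* The map $G$ is monotone and $2/(1-\kappa)$-Lipschitz. Every fixed point lies in $S$, and testing $p\in S$ with $v=Tp$ gives the converse. If $v_k\rightharpoonup q$ in $\mathcal K$, monotonicity and weak continuity give
$$\langle Gv_k,v-v_k\rangle\le\langle Gv_k,v-q\rangle+\langle Gq,q-v_k\rangle\to\langle Gq,v-q\rangle.$$
This is (A3), so Corollary 5.1 applies. ∎

## 6 Counterexamples

**Example 6.1 (Theorems 3.3 and 4.3 of [10] are false).** Let
$$\mathcal E=\mathbb R,\qquad\mathcal K=[0,3],\qquad f(x,y)=x-y.$$
This $f$ is continuous and linear on $\mathbb R^2$, with $f(x,y)+f(y,x)=0$ and $f(x,z)=f(x,y)+f(y,z)$. It therefore satisfies all hypotheses of [10], for any $c_1,c_2>0$. The solution set is $S=\{3\}$.

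Run either algorithm with the rule (3.1), starting from $x_1=0$ and $0<\zeta_1\le\sigma$. The other parameters may take any admissible values. We show by induction that
$$x_n\ge0,\qquad x_n+2\zeta_n\le2.\tag{6.1}$$
This holds for $n=1$. If it holds for $n$, then
$$u_n=x_n,\quad y_n=x_n+\zeta_n,\quad\omega_n=-1,\quad\mathcal E_n=\mathbb R,\quad z_n=x_n+\mu\zeta_n.$$
Put $d=f(y_n,z_n)=(1-\mu)\zeta_n$. Since $\zeta_n\le\sigma$, we have $c_1\zeta_n^2<\frac12$ and $c_2d^2\le d$. Therefore
$$0<\rho_n=\frac{\mu d}{1+d-c_1\zeta_n^2-c_2d^2}\le2\mu(1-\mu)\zeta_n\le\frac{\zeta_n}2,$$
and so $\zeta_{n+1}\le\zeta_n/2$. The argument of $Q$ in Step 3 is $(1-t_n)x_n+(1-\alpha_n)\beta_n\mu\zeta_n$, where $t_n=\alpha_n\delta_n$. It lies in $[0,2]$, so it equals $x_{n+1}$. Hence $x_{n+1}\ge0$ and
$$x_{n+1}+2\zeta_{n+1}\le x_n+2\zeta_n-t_nx_n,\tag{6.2}$$
which completes the induction.

The stopping test $x_n=y_n$ is never met, and by (6.1) every iterate is at distance at least $1$ from the only solution. In fact, (6.2) and $\zeta_n\to0$ show that $x_n$ converges and that $\sum t_nx_n<\infty$. Thus $x_n\to0\notin S$.

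The example locates the error in [10]. The passage from (3.22) to (3.23) there cancels a step size in a limit, although that step size may tend to zero. Also, the estimate ending in (3.15) there replaces $\zeta_{n+1}$ by its upper bound $\sigma$ where a lower bound is needed.

**Example 6.2 (Condition (3.4) cannot be weakened to $\alpha_n=O(\zeta_n^2)$).** This example uses prescribed step sizes. Regard $\mathcal E=\mathcal K=\mathbb C$ as a real Hilbert space, and let $f(x,y)=\langle i(x-1),y-x\rangle$. Then (A1)–(A4) hold with $c_1=c_2=\frac12$, and $S=\{1\}$. Put $\varphi_n=\sqrt n/2$ and run Algorithm 1 with
$$\sigma=\tfrac34,\quad\mu=\tfrac12,\quad\zeta_n=\sqrt{n+1}-\sqrt n,\quad\alpha_n=\frac1{n+1},\quad\delta_n=\frac{2+\cos\varphi_{n+1}}4.$$
Then $\alpha_n/\zeta_n^2\to4$ and $\varphi_{n+1}-\varphi_n=\mu\zeta_n$.

Steps 1 and 2 give $z_n-1=(1-i\mu\zeta_n-\mu\zeta_n^2)(x_n-1)$, so
$$x_{n+1}-1=\big(e^{-i\mu\zeta_n}+O(1/n)\big)(x_n-1)-t_n.$$
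In terms of $\xi_n=e^{i\varphi_n}(x_n-1)$, this says
$$t_ne^{i\varphi_{n+1}}=\xi_n-\xi_{n+1}+O(|\xi_n|/n).$$
If $x_n\to1$, summing real parts would give $\sum_{n<N}t_n\cos\varphi_{n+1}=o(\log N)$. However,
$$\sum_{n<N}t_n\cos\varphi_{n+1}=\sum_{m=2}^N\frac{1+4\cos\varphi_m+\cos2\varphi_m}{8m}=\frac{\log N}8+O(1).$$
Here we used that $\sum\cos(c\sqrt m)/m$ converges for $c>0$. Indeed, the function $s\mapsto\cos(c\sqrt s)/s$ has derivative $O(s^{-3/2})$, and its integral over $[1,\infty)$ equals the convergent integral $2\int_1^\infty\cos(cu)\,du/u$. Hence $x_n$ does not converge to the solution.

## 7 Conclusion

The step size rule of [10] can produce summable steps, and the two convergence theorems stated there fail as a result. With the added condition $\alpha_n/\zeta_n^2\to0$, which any positive floor on the step size guarantees, both schemes converge strongly to the solution of least norm. The proof consists of the extragradient estimate (3.2), the recursion (3.5) and one weak compactness argument.
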